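\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\def\calA{\mathcal{A}}
\def\calM{\mathcal{M}}
\def\calT{\mathcal{T}}
\def\calW{\mathcal{W}}
\def\calX{\mathcal{X}}
\def\one{\mathbf{1}}
\newcommand{\ua}{\underline{a}}
\newcommand{\uA}{\underline{A}}
\newcommand{\us}{\underline{s}}
\newcommand{\uu}{\underline{u}}
\newcommand{\ux}{\underline{x}}
\newcommand{\uX}{\underline{X}}
\newcommand{\uY}{\underline{Y}}
\newcommand{\uZ}{\underline{Z}}
\newcommand{\Stab}{\operatorname{Stab}}

\begin{document}

\title{Sign-Coding for Asymmetric Channels:\\ Capacity and the Algebraic Degree of the Sign-Code}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In probabilistic amplitude shaping, the amplitudes are shaped but uncoded, and the signs carry the redundancy.
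G\"ultekin, Alvarado, and Willems showed that linear sign-codes suffice when the signs should be uniform, and left the asymmetric case open.
We study this case for permutation-invariant shaping sets and uniform data bits.
We assume that the output laws of the channel are linearly independent, and that the capacity-achieving input uses every amplitude and has amplitude entropy below capacity.
Nonlinear sign-codes then achieve capacity.
For sign-codes of algebraic degree $d$, we bound the gap to capacity above and below by powers of the distance from the optimal sign probabilities to the relative weights of Reed--Muller codes of order $d$.
Hence, linear sign-codes achieve capacity if and only if, given each amplitude, the optimal sign is uniform or deterministic.
Some bounded degree suffices if and only if the optimal sign probabilities are dyadic rationals.
Otherwise, the gap is positive for every $d$, although it decays at least doubly exponentially in $d$.
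\end{abstract}

\section{Introduction}
Probabilistic amplitude shaping (PAS)~\cite{BSS} divides the work of a transmitter between two devices.
A shaper selects the amplitudes, and a systematic binary encoder computes the signs from them.
The parity bits of a good linear code are typically uniform, which suits channels whose optimal input distribution is symmetric.

G\"ultekin, Alvarado, and Willems~\cite{GAW} formalized this structure as \emph{sign-coding}.
They proved that, with uniform signs, the mutual information $I(X;Y)$ is an achievable information rate (AIR) provided that the amplitude entropy does not exceed it.
They also observed that the sign-code can be taken to be linear~\cite[Remark~1]{GAW}.
Their paper ends by asking whether some type of sign-coding achieves capacity when the optimal input is asymmetric.

There is a reason to hope that linear codes could still be enough.
The encoder is fed with shaped bits, and parities of biased bits can be biased.
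In Example~\ref{ex:z}, a linear rule gives every channel input the optimal asymmetric distribution as the blocklength grows.
The single-letter mutual information bound therefore cannot rule out linear sign-codes.

In this work, we show that, under mild assumptions on the channel, bias borrowed from the amplitudes always costs rate.
A sign-code of algebraic degree $d$ can reach capacity only if polynomials of degree $d$ in \emph{uniform} bits can produce the optimal sign probabilities to arbitrary precision.
When the amplitude entropy is below capacity, this condition is also sufficient.

Section~\ref{sec:related} reviews earlier work and describes our contribution.
Section~\ref{sec:prelim} collects the tools, and Section~\ref{sec:setup} defines the codes.
The results are in Section~\ref{sec:airs}, followed by conclusions in Section~\ref{sec:conc}.
The proofs are in the appendices.

\section{Related Work and Our Contribution}\label{sec:related}
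\subsection{Notation}
As in~\cite{GAW}, random variables are capitalized and vectors are underlined.
The restriction of $\uA$ to a set $J$ of positions is $\uA_J$.
The type of a sequence is its empirical distribution, and a type class consists of all sequences of one type.
Entropies and divergences are in bits, $\one[\cdot]$ is an indicator, and $o(1)$ tends to zero with the blocklength.
A number is dyadic if it has the form $j/2^k$ with integers $j$ and $k$.

\subsection{Coding for Asymmetric Channels}
Gallager~\cite[Sec.~6.2]{Gallager} obtained nonuniform inputs by sending groups of coded bits through a many-to-one map.
Our achievability proofs use this map.
Other approaches include polar coding~\cite{HY} and the chaining of blocks~\cite{BM}; see~\cite{MHU} for a comparison.
Parity bits can also be shaped by selecting among the words of a larger code~\cite{Bocherer,BLCS,BBK}.
These approaches add a selection or matching step to the encoder.
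They do not determine what an algebraic sign-coder can do with the amplitudes it is given.

\subsection{Limitations of Algebraic Codes}
Ahlswede~\cite{Ahlswede} showed that group codes do not achieve the capacity of general channels.
Lovett~\cite{Lovett} proved that polynomials of bounded degree in uniform bits cannot approximate a nondyadic probability arbitrarily well.
Related questions are studied as lower bounds for sampling~\cite{Viola}.
If the encoder were fed only with uniform bits, Lovett's theorem and the single-letter bound would immediately give a gap to capacity.
The difficulty in PAS is that the encoder input is shaped.

\subsection{Our Contribution}
We first extend random sign-coding to nonuniform signs (Theorem~\ref{thm:general}), which is a routine step.
Our main result is a lower bound on the gap to capacity that holds for all sign-codes of degree $d$ and all decoders (Theorem~\ref{thm:converse}).
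Together with a construction (Theorem~\ref{thm:ach}), it determines exactly which degrees achieve capacity under the stated assumptions (Theorem~\ref{thm:dichotomy}).
To our knowledge, no such characterization was known, even for $d=1$.

The lower bound has three steps.
First, swapping amplitudes in pairs exposes uniform bits inside the shaped sequence, as in von Neumann's extractor.
Averaged over these bits, the probability of a sign is a Reed--Muller weight.
Second, if all such weights are far from the optimal probability, then the deviation of the sign from its optimal mean is correlated with a very noisy copy of the other amplitudes.
This is a noise-sensitivity argument in the spirit of~\cite{BKS}, carried out on a type class; see~\cite{BKLM} for other comparisons between type classes and product spaces.
Third, the noisy copy can be simulated from the channel outputs.
The outputs are then far from independent and optimally distributed, which is impossible for a code close to capacity~\cite{SV}.

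\section{Preliminaries}\label{sec:prelim}
\subsection{Memoryless Channels}
The amplitude alphabet is $\calA=\{1,3,\dots,2^{m+1}-1\}$, labeled with $m$ bits in any one-to-one manner.
We write a sign as a bit $s$, so that an input is a pair $x=(a,s)\in\calX=\calA\times\{0,1\}$.
The channel is memoryless, with output law $W_x$ for input $x$.
The output may be discrete or continuous.
A distribution $p(x)$ is \emph{feasible} if $E[A^2]\le P$, where $1\le P\le\infty$.

Let $C$ be the maximum of $I(X;Y)$ over feasible distributions.
Let $p^*$ attain it, and let $Q$ be the corresponding output law.
We use the saddle-point property~\cite[Ch.~5]{PW}:
\begin{equation}
\sum_x p(x)D(W_x\|Q)\le C\quad\text{for every feasible }p,\text{ with equality for }p=p^*. \label{eq:saddle}
\end{equation}

\begin{definition}[Regular channel]
The channel is regular if the laws $W_x$, $x\in\calX$, are linearly independent and $p^*(a)>0$ for all $a\in\calA$.
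Its optimal sign probabilities are $\alpha(a)=p^*(s=1|a)$.
\end{definition}

Linear independence holds, for example, for distinct points in additive Gaussian noise, and for almost every transition matrix with at least $|\calX|$ outputs.
Since $Q$ is always unique, it makes $p^*$ unique.
It also gives functions $\psi_x$ and a constant $\beta\ge1$ such that
\begin{equation}
|\psi_x(y)|\le\beta,\qquad E[\psi_x(Y)\mid X=x']=\one[x=x']. \label{eq:psi}
\end{equation}
Indeed, the map $\psi\mapsto(\int\psi\,dW_x)_{x}$ from bounded functions to $\mathbb{R}^{\calX}$ is onto, because a nonzero vector orthogonal to its image would be a linear relation among the $W_x$.
Note that $\int\psi_x\,dQ=p^*(x)$.

\subsection{Weights of Polynomials}
The weight of a polynomial over $\mathbb{F}_2$ is the probability that it equals one at a uniformly random point.
Let $\calW_d$ be the set of weights of polynomials of degree at most $d$, in any number of variables.
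These are the relative weights of the binary Reed--Muller codes of order $d$.
It is classical~\cite[Ch.~15]{MS} that
\begin{equation}
\calW_1=\{0,\tfrac12,1\},\qquad \calW_2=\{\tfrac12\}\cup\{\tfrac12\pm2^{-j}:j\ge1\}. \label{eq:W12}
\end{equation}
Lovett's theorem~\cite{Lovett} states that, for every $d$, a nondyadic number in $[0,1]$ has positive distance from $\calW_d$.
For a regular channel, we define
\begin{equation}
\Delta_d=\max_{a\in\calA}\ \inf_{w\in\calW_d}|\alpha(a)-w|. \label{eq:Delta}
\end{equation}

\subsection{Functions on a Type Class}
In this subsection, $\uA$ is uniform on the class of length-$N$ sequences of type $\nu$, and $F$ is a real function on that class.

\begin{definition}[Swap stability]
Let $\calM$ be a set of $\lfloor N/2\rfloor$ disjoint pairs of positions.
Let $\Pi_{\calM}F(\ua)$ be the mean of $F$ after the two entries of each pair in $\ua$ are exchanged, independently and with probability $1/2$.
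The swap stability of $F$ is
\begin{equation}
\Stab(F)=E\big[(\Pi_{\calM}F(\uA))^2\big],
\end{equation}
where $\calM$ is uniformly random and independent of $\uA$.
\end{definition}

A \emph{$\rho$-noisy copy} $\uZ$ of $\uA$ is the output of the memoryless channel
\begin{equation}
p(z|a)=\rho\,\one[z=a]+(1-\rho)\nu(z). \label{eq:noise}
\end{equation}
The next lemma, proved in Appendix~A, says that a function which survives swaps remains visible through any fixed amount of noise.

\begin{lemma}[From swaps to noise]\label{lem:swap}
Fix $\theta>0$ and $0<\rho\le1/2$, and let $\kappa=\log\rho/\log(2/3)$.
There is a constant $c_0>0$ with the following property.
If $\nu(a)\ge\theta$ for all $a$ and $|F|\le1$, then some function $G:\calA^N\to[-1,1]$ satisfies
\begin{equation}
E[F(\uA)G(\uZ)]\ge c_0\Stab(F)^{2\kappa}-o(1).
\end{equation}
The constant $c_0$ and the $o(1)$ term do not depend on $F$ or $\nu$.
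\end{lemma}

\section{Sign-Coding Setup}\label{sec:setup}
\begin{definition}[Sign-code]\label{def:code}
A sign-code of length $n$ has two layers.
\begin{itemize}
\item The shaping layer outputs $\uA$ uniformly from a set $\calT\subseteq\calA^n$ that is invariant under permutations of the positions, with $\frac1n\sum_iE[A_i^2]\le P$.
\item The coding layer computes the signs $\us=f(\ua,\uu)$ from the amplitudes and from $n_1\ge0$ data bits $\uu$, which are uniform and independent of $\uA$.
\end{itemize}
The message is $(\ua,\uu)$, and the rate is $(\log_2|\calT|+n_1)/n$.
\end{definition}

Permutation invariance expresses that the amplitudes are uncoded.
It holds for the $\mathcal{B}$-typical sets of~\cite{GAW}, for type classes, and for the sets of all sequences inside a sphere.
Basic sign-coding in~\cite{GAW} is the case $n_1=0$.
Modified sign-coding is the case in which the first $n_1$ signs equal $\uu$.
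We do not require this, since those signs would be uniform.

\begin{definition}[Degree]
A sign-code has degree at most $d$ if, for every position $i$ and every $a\in\calA$, the sign $s_i$ agrees on the messages with $a_i=a$ with a polynomial over $\mathbb{F}_2$ of degree at most $d$ in the amplitude labels and the data bits.
Codes of degree at most one are called linear.
\end{definition}

A sign may thus depend arbitrarily on its own amplitude.
PAS with any binary systematic linear code, or any coset of one, has degree at most one.

\begin{definition}[Achievable information rate]
A rate $R$ is achievable if there are sign-codes with $n\to\infty$ and rates at least $R-o(1)$ whose average error probability $P_e$ tends to zero under some decoder.
For $d\ge1$, $C_d$ is the supremum of the rates achievable with degree at most $d$.
\end{definition}

\section{Achievable Information Rates of Sign-Coding}\label{sec:airs}
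The four theorems of this section are proved in Appendix~B.

\subsection{Sign-Codes of Unrestricted Degree}
\begin{theorem}[Nonuniform signs]\label{thm:general}
For every feasible $p(a,s)$ with $H(A)<I(X;Y)$, the rate $I(X;Y)$ is achievable.
Conversely, every achievable rate is at most $I(X;Y)$ for some feasible $p(a,s)$ with $H(A)\le I(X;Y)$.
\end{theorem}

Write $H^*$ for the amplitude entropy under $p^*$.
By Theorem~\ref{thm:general}, sign-coding achieves the capacity of a regular channel if $H^*<C$, and it does not if $H^*>C$.
Symmetry is not needed as long as the coder is unrestricted.

\subsection{Sign-Codes of Bounded Degree}
\begin{theorem}[Lower bound on the gap]\label{thm:converse}
For every regular channel, there are constants $c>0$ and $K<\infty$ such that, for all $d\ge1$,
\begin{equation}
C-C_d\ge c\,\Delta_d^{K}.
\end{equation}
\end{theorem}

\begin{theorem}[Upper bound on the gap]\label{thm:ach}
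For every regular channel with $H^*<C$, there is a constant $c'$ such that, for all $d\ge1$,
\begin{equation}
C-C_d\le c'\Delta_d^{2}.
\end{equation}
\end{theorem}

The constants depend on the channel and on $P$, but not on $d$.
The gap is therefore determined, up to a power, by a question about polynomials in uniform bits.

\begin{theorem}[Degrees that achieve capacity]\label{thm:dichotomy}
Consider a regular channel with $H^*<C$.
\begin{enumerate}
\item $C_d=C$ if and only if every $\alpha(a)$ lies in the closure of $\calW_d$.
For $d=1$, this means that every $\alpha(a)$ is $0$, $1/2$, or $1$.
For $d=2$, it means that every $\alpha(a)$ is $1/2$ or of the form $1/2\pm2^{-j}$.
\item $C_d=C$ for some $d$ if and only if every $\alpha(a)$ is dyadic.
\item Let $\eta$ be the smallest nonzero value of $p^*(s|a)$. Then $C-C_d\le c'\,2^{-\eta2^d}$ for all $d\ge2$.
\end{enumerate}
\end{theorem}

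Part~1 shows how far the linear codes of~\cite{GAW} can be taken.
Beyond uniform signs, they reach capacity only when the remaining amplitudes are each used with a single sign.

\begin{example}\label{ex:z}
Take $\calA=\{1,3\}$ and $P=21/5$, so that the power constraint reads $p(3)\le2/5$.
The amplitude is erased with probability $1/4$.
Independently, the sign passes through a Z-channel that turns a one into a zero with probability $1/2$.
The transition matrix is a Kronecker product of matrices of full row rank.
Under $p^*$, the amplitude and the sign are independent, with $p^*(3)=2/5$ and $\alpha(1)=\alpha(3)=2/5$.
The channel is thus regular, and
\begin{equation}
H^*\approx0.971<C=\tfrac34H^*+\log_2\tfrac54\approx1.050.
\end{equation}
Consider the linear rule $s_i=\one[a_{i+1}=3]$, with indices modulo $n$, on the type class of $p^*(a)$.
The distribution of every input $X_i$ tends to $p^*$, so the single-letter bound shows no loss.
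Nevertheless, $2/5$ is not dyadic.
Sign-coding achieves the capacity of this channel, while $C_d<C$ for every $d$.
\end{example}

\begin{remark}[Shaping more than the amplitudes]
Theorem~\ref{thm:converse} uses that every shaped symbol is sent over the channel.
Suppose instead that the shaper also outputs a flag $V$ with $\Pr\{V=1|A=a\}=|1-2\alpha(a)|$.
Set the sign to its more probable value if $V=1$, and to a parity bit otherwise.
The proof of Theorem~\ref{thm:general}, with $(A,V)$ in place of $A$, shows that this scheme achieves $C$ whenever $H(A,V)<C$.
It lies outside Definition~\ref{def:code} and needs a stronger entropy condition.
\end{remark}

\section{Conclusions}\label{sec:conc}
We studied sign-coding for regular channels whose optimal amplitude entropy is below capacity.
Capacity is achievable without any symmetry, and the degree needed for it is determined by the weights of Reed--Muller codes.
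If an optimal sign probability is not dyadic, no bounded degree suffices.

The lower bound is a structural statement, and its constants are too small to be useful for design.
We have not determined whether the exponent $K$ can be lowered to two.
We have also not treated shaping sets that lack permutation invariance, such as arbitrary subsets of a type class.

\section*{Appendix A\\ Proof of Lemma~\ref{lem:swap}}
\setcounter{subsection}{0}
\subsection{From Swaps to Erasures}
Let $J$ contain each position independently with probability $1/2$, and let $F_J=E[F(\uA)\mid\uA_J]$.
We first show that
\begin{equation}
\Stab(F)\le E[F_J^2]+o(1), \label{eq:erasure}
\end{equation}
uniformly in $F$ and $\nu$.
We use two facts about the irreducible characters $\chi_\lambda$ of the symmetric group on $N$ letters.
Write $r_\lambda(\sigma)=\chi_\lambda(\sigma)/\chi_\lambda(\mathrm{id})$.
Let $\lambda_1$ be the length of the first row of $\lambda$, let $\lambda_1'$ be its number of rows, and let $\mathrm{fix}(\sigma)$ be the number of fixed points of $\sigma$.
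\begin{itemize}
\item[(a)] Roichman's bound~\cite{Roichman}: there are absolute constants $b>0$ and $q<1$ such that, for all large $N$,
\begin{equation}
|r_\lambda(\sigma)|\le\max\{\lambda_1/N,\ \lambda_1'/N,\ q\}^{\,b(N-\mathrm{fix}(\sigma))}.
\end{equation}
\item[(b)] If $\lambda_1=N-k$ with $k$ fixed, then $r_\lambda(\sigma)=(\mathrm{fix}(\sigma)/N)^k+O(1/N)$, uniformly in $\sigma$.
\end{itemize}
Fact (b) follows from the character polynomial~\cite[Sec.~I.7, Ex.~14]{Macdonald}.
For large $N$, $\chi_\lambda(\sigma)$ is a polynomial in the cycle counts of $\sigma$ that depends only on the rows of $\lambda$ below the first.
It has degree $k$ when the number of $j$-cycles is given degree $j$.
Every monomial other than $\mathrm{fix}(\sigma)^k$ is therefore $O(N^{k-1})$, while $\chi_\lambda(\mathrm{id})$ is of order $N^k$ by the hook length formula.

Let $\sigma_1$ exchange each pair of a random $\calM$ with probability $1/2$.
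Let $\sigma_2$ be a uniform permutation of the complement of $J$.
Permutations act on functions on the type class, and we denote the mean action of $\sigma_j$ by $\Lambda_j$.
Then $\Lambda_1$ is the average of the orthogonal projections $\Pi_{\calM}$, and $\Lambda_2$ is the average of the orthogonal projections $F\mapsto F_J$.
Hence,
\begin{equation}
\Stab(F)=\langle F,\Lambda_1F\rangle,\qquad E[F_J^2]=\langle F,\Lambda_2F\rangle.
\end{equation}
The laws of $\sigma_1$ and $\sigma_2$ are invariant under conjugation.
By Schur's lemma, $\Lambda_j$ acts on the isotypic component of $\lambda$ as the scalar $e_j(\lambda)=E[r_\lambda(\sigma_j)]$, which is nonnegative.
These components are orthogonal, and by Young's rule only partitions with $\lambda_1'\le|\calA|$ occur.

For both permutations, $\mathrm{fix}(\sigma_j)/N\to1/2$ in probability.
Fix an integer $k_0$, and put $k=N-\lambda_1$.
If $k\le k_0$, then (b) gives $e_j(\lambda)=2^{-k}+o(1)$ for $j=1,2$.
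If $k>k_0$, then (a) gives
\begin{equation}
e_1(\lambda)\le(1-k_0/N)^{bN/3}+o(1)\le\exp(-bk_0/3)+o(1).
\end{equation}
Thus, $e_1(\lambda)-e_2(\lambda)\le\exp(-bk_0/3)+o(1)$ uniformly in $\lambda$.
Since $k_0$ is arbitrary and $\langle F,F\rangle\le1$, this proves~\eqref{eq:erasure}.

\subsection{From Erasures to Noise}
Generate $J$ in two stages.
First, $J'$ contains each position with probability $3/4$.
Then, $J$ keeps each element of $J'$ with probability $2/3$.
We write $\Pr_\nu$, $E_\nu$, and $\|\cdot\|_\nu$ for probability, expectation, and the $L^2$ norm under independent letters with distribution $\nu$.

Suppose that $|J'|\le7N/8$, which has probability $1-o(1)$.
Then
\begin{equation}
\frac{\Pr\{\uA_{J'}=\ua_{J'}\}}{\prod_{j\in J'}\nu(a_j)}
=\frac{\Pr_\nu\{\uA\text{ has type }\nu\mid\uA_{J'}=\ua_{J'}\}}{\Pr_\nu\{\uA\text{ has type }\nu\}}\le L, \label{eq:density}
\end{equation}
where $L$ depends only on $\theta$ and $|\calA|$.
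Indeed, by Stirling's formula, the last denominator is of order $N^{-(|\calA|-1)/2}$.
The numerator is a multinomial probability with at least $N/8$ trials, so it is at most of the same order.

Define $\Phi(\ua_{J'})$ as $F_{J'}(\ua_{J'})/L$ times the ratio in~\eqref{eq:density}.
If $|J'|>7N/8$, put $\Phi=0$.
Then $|\Phi|\le1$, and for $|J'|\le7N/8$ and every function $\Gamma$ of the coordinates in $J'$,
\begin{equation}
E[F(\uA)\,\Gamma(\uA_{J'})]=L\,E_\nu[\Phi\,\Gamma]. \label{eq:transfer}
\end{equation}
Let $\Phi=\sum_{T\subseteq J'}\Phi^{T}$ be the orthogonal (Efron--Stein) decomposition under the product law~\cite[Sec.~8.3]{ODonnell}.
Conditioning on the coordinates in $J$ retains the terms with $T\subseteq J$.
Averaging over the noise~\eqref{eq:noise} multiplies $\Phi^T$ by $\rho^{|T|}$.
Let $v_k$ be the mean over $J'$ of $\sum_{|T|=k}\|\Phi^T\|_\nu^2$, so that $\sum_kv_k\le1$.
We have
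\begin{align}
\Stab(F)-o(1)&\le L\,E_{J',J}\big\|E_\nu[\Phi\mid\uA_J]\big\|_\nu \label{eq:a1}\\
&\le L\Big(\sum_k(2/3)^kv_k\Big)^{1/2}. \label{eq:a2}
\end{align}
Here, \eqref{eq:a1} follows from~\eqref{eq:erasure} and from~\eqref{eq:transfer} with $\Gamma=F_J$, which we extend by zero and which is bounded by one.
Then, \eqref{eq:a2} follows from the Cauchy--Schwarz inequality and $\Pr\{T\subseteq J\mid J'\}=(2/3)^{|T|}$.

Next, apply~\eqref{eq:transfer} with $\Gamma=E[\Phi(\uZ_{J'})\mid\uA_{J'}]=\sum_T\rho^{|T|}\Phi^T$, and average over $J'$:
\begin{align}
E[F(\uA)\,\Phi(\uZ_{J'})]&=L\sum_k\rho^kv_k \nonumber\\
&\ge L\Big(\sum_k(2/3)^kv_k\Big)^{\kappa} \label{eq:a3}\\
&\ge L^{1-2\kappa}\Stab(F)^{2\kappa}-o(1). \label{eq:a4}
\end{align}
Here, \eqref{eq:a3} is Jensen's inequality, using $\rho=(2/3)^\kappa$, $\kappa\ge1$, and $\sum_kv_k\le1$, and \eqref{eq:a4} follows from~\eqref{eq:a2}.
Some value of $J'$ does at least as well as the average.
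For this value, $G(\uZ)=\Phi(\uZ_{J'})$ proves the lemma with $c_0=L^{1-2\kappa}$.

\section*{Appendix B\\ Proofs of Theorems~\ref{thm:general}--\ref{thm:dichotomy}}
\setcounter{subsection}{0}
\subsection{Proof of Theorem~\ref{thm:general}}
Write $I=I(X;Y)$, and fix $0<\varepsilon<(I-H(A))/2$.
Round $p(a)$ down to a multiple of $1/n$ for every amplitude except the smallest one in the support, which receives the remainder.
Let $\calT$ be the resulting type class.
It meets the power constraint, $|\calT|=2^{nH(A)+o(n)}$, and $1/|\calT|\le2^{o(n)}\prod_ip(a_i)$ for $\ua\in\calT$.
With $n_1=\lfloor n(I-H(A)-2\varepsilon)\rfloor$, there are $M=2^{n(I-2\varepsilon)+o(n)}$ messages.

Draw the signs of each message $(\ua,\uu)$ from $\prod_ip(s_i|a_i)$, pairwise independently across messages.
Let $\imath(x;y)$ be the information density of $p$.
The decoder looks for a unique codeword with $\sum_i\imath(x_i;y_i)>n(I-\varepsilon)$.

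An error of the first kind occurs if the transmitted codeword fails this test.
Its probability tends to zero by the law of large numbers.
An error of the second kind occurs if another codeword passes.
Each other codeword is independent of $\uY$, and the expected number of codewords equal to a given $\ux$ is at most $M2^{o(n)}\prod_ip(x_i)$.
Therefore, the probability of this error is at most
\begin{equation}
M2^{o(n)}\,E\Big[\sum_{\ux}\prod_ip(x_i)\,\one\Big[\sum_i\imath(x_i;Y_i)>n(I-\varepsilon)\Big]\Big]\le2^{-n\varepsilon+o(n)},
\end{equation}
by Markov's inequality and $\sum_xp(x)2^{\imath(x;y)}=1$.
Letting $\varepsilon\to0$ proves achievability.

For the converse, take codes that achieve $R$, and split the messages according to the type of $\uA$.
Discard the types that have probability below $(n+1)^{-|\calA|-1}$ or conditional error probability above $\sqrt{P_e}$.
Their total probability is $o(1)$, so some remaining type $\pi$ has power at most $P+o(1)$.
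The messages of type $\pi$ form a code with vanishing error probability and with rate at least $\max\{R,H(\pi)\}-o(1)$.
By Fano's inequality, this rate is at most $I(X;Y)+o(1)$, evaluated at the input distribution of that code averaged over the positions.
This distribution has amplitude marginal $\pi$.
Any of its limit points has the required properties.

\subsection{Proof of Theorem~\ref{thm:converse}}
Take codes of degree at most $d$ that achieve $R=C-\delta$.
Define the channel constants
\begin{equation}
\theta=\tfrac12\min_ap^*(a),\qquad \rho=\frac{\theta}{8\beta|\calA|},\qquad \delta_0=\Big(\frac{\theta}{8\beta}\Big)^2.
\end{equation}
Since $\Delta_d\le1$ and we will choose $c\le\delta_0$, we may assume that $\delta\le\delta_0$.

\emph{Step 1: The outputs are close to independent.}
Let $\Theta$ be the type of $\uA$. Then
\begin{align}
nR&\le I(\uX;\uY\mid\Theta)+o(n) \label{eq:b1}\\
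&=\sum_iE\big[D(W_{X_i}\|Q)\big]-E\big[D(P_{\uY|\Theta}\|Q^n)\big]+o(n) \nonumber\\
&\le nC-E\big[D(P_{\uY|\Theta}\|Q^n)\big]+o(n). \label{eq:b2}
\end{align}
Here, \eqref{eq:b1} follows from Fano's inequality and $H(\Theta)=O(\log n)$, and \eqref{eq:b2} follows from~\eqref{eq:saddle}.
Hence, some type $\pi$ satisfies $D(P_{\uY|\Theta=\pi}\|Q^n)\le n\delta+o(n)$.
We condition on $\Theta=\pi$ for the rest of the proof.
By permutation invariance, $\uA$ is now uniform on the whole type class.

Erase each output independently with probability $1/2$, and call the result $\tilde Y_j$.
Let $\tilde{\uY}_{-i}=(\tilde Y_j)_{j\ne i}$, and define
\begin{equation}
D_i=D\big(P_{Y_i,\tilde{\uY}_{-i}}\,\big\|\,Q\times P_{\tilde{\uY}_{-i}}\big).
\end{equation}
We claim that $\sum_iD_i\le2D(P_{\uY}\|Q^n)$.
Give the positions independent uniform times in $[0,1]$, and expand $D(P_{\uY}\|Q^n)$ by the chain rule in the order of these times.
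With probability $1/2$, the time of $i$ exceeds $1/2$.
Its term is then conditioned on at least the outputs with times below $1/2$, and each $j\neq i$ is among them independently with probability $1/2$.
By convexity, removing the other conditioning variables cannot increase the term.
Its mean is thus at least $D_i/2$, which proves the claim.

Fix a position $i$ with $D_i\le2\delta+o(1)$.
Let $\uZ$ be any randomized function of $\tilde{\uY}_{-i}$.
For bounded $\psi$ and $|G|\le1$, data processing and Pinsker's inequality give
\begin{equation}
\Big|E[\psi(Y_i)G(\uZ)]-E[G(\uZ)]\int\psi\,dQ\Big|\le\big(2\sqrt\delta+o(1)\big)\sup|\psi|. \label{eq:pinsker}
\end{equation}
Taking $\psi=\psi_{(a,0)}+\psi_{(a,1)}$ and $G=1$ shows that $|\pi(a)-p^*(a)|\le4\beta\sqrt\delta+o(1)$.
Thus, $\pi(a)\ge3\theta/2-o(1)$ for all $a$.

\emph{Step 2: The sign is stable under swaps.}
Let $a^*$ attain the maximum in~\eqref{eq:Delta}, and write $\alpha=\alpha(a^*)$.
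Given $A_i=a^*$, the other $N=n-1$ amplitudes $\uA'$ are uniform on a type class.
For large $n$, its type $\nu$ satisfies $\nu(a)\ge\theta$ for all $a$.
On this class, define
\begin{equation}
F(\ua')=\Pr\{S_i=1\mid A_i=a^*,\ \uA'=\ua'\}-\alpha,
\end{equation}
where the probability is over the data bits.

Fix $\ua'$ and a set of pairs $\calM$.
Suppose that a pair has labels $\boldsymbol b,\boldsymbol b'\in\mathbb{F}_2^m$ and is exchanged when a bit $t$ equals one.
Its labels become $\boldsymbol b+t(\boldsymbol b+\boldsymbol b')$ and $\boldsymbol b'+t(\boldsymbol b+\boldsymbol b')$, which are affine in $t$.
All sequences obtained in this way lie in $\calT$ and have $a_i=a^*$.
The sign $s_i$ is therefore a polynomial of degree at most $d$ in the swap bits and the data bits, which are jointly uniform.
It follows that $\alpha+\Pi_{\calM}F(\ua')\in\calW_d$ for all $\ua'$ and $\calM$, so
\begin{equation}
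\Stab(F)\ge\Delta_d^2. \label{eq:stab}
\end{equation}

\emph{Step 3: The outputs simulate a noisy copy.}
For $z\in\calA$, let $\varphi_z(\tilde y)$ be zero if $\tilde y$ is an erasure, and $2\psi_{(z,0)}(\tilde y)+2\psi_{(z,1)}(\tilde y)$ otherwise.
By~\eqref{eq:psi}, $|\varphi_z|\le4\beta$ and $E[\varphi_z(\tilde Y_j)\mid X_j]=\one[A_j=z]$.
For $j\ne i$, generate $Z_j$ from $\tilde Y_j$ independently according to
\begin{equation}
p(z|\tilde y)=\nu(z)+\rho\Big(\varphi_z(\tilde y)-\nu(z)\sum_{z'}\varphi_{z'}(\tilde y)\Big).
\end{equation}
These numbers sum to one, and they are at least $\theta-8\beta|\calA|\rho=0$.
Given the entire input $\uX$, the $Z_j$ are independent, with
\begin{equation}
\Pr\{Z_j=z\mid\uX\}=\rho\,\one[A_j=z]+(1-\rho)\nu(z). \label{eq:sim}
\end{equation}
Thus, $\uZ$ is a $\rho$-noisy copy of $\uA'$, regardless of the signs.

\emph{Step 4: Conclusion.}
Let $G$ be given by Lemma~\ref{lem:swap}, and let $\psi=(1-\alpha)\psi_{(a^*,1)}-\alpha\psi_{(a^*,0)}$.
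Then $|\psi|\le\beta$ and $\int\psi\,dQ=0$.
We obtain
\begin{align}
2\beta\sqrt\delta+o(1)&\ge E[\psi(Y_i)G(\uZ)] \label{eq:c1}\\
&=E\big[\one[A_i=a^*](S_i-\alpha)G(\uZ)\big] \label{eq:c2}\\
&=\pi(a^*)\,E[F(\uA')G(\uZ)\mid A_i=a^*] \label{eq:c3}\\
&\ge\theta c_0\Delta_d^{4\kappa}-o(1), \label{eq:c4}
\end{align}
where:
\begin{itemize}
\item[\eqref{eq:c1}] follows from~\eqref{eq:pinsker};
\item[\eqref{eq:c2}] follows from~\eqref{eq:psi}, since $Y_i$ and $\uZ$ are independent given $\uX$;
\item[\eqref{eq:c3}] follows because, by~\eqref{eq:sim}, $\uZ$ is independent of $S_i$ given the amplitudes;
\item[\eqref{eq:c4}] follows from Lemma~\ref{lem:swap} and~\eqref{eq:stab}.
\end{itemize}
Letting $n\to\infty$ proves the theorem with $K=8\kappa$ and $c=\min\{\delta_0,(\theta c_0/(2\beta))^2\}$.

\subsection{Proof of Theorem~\ref{thm:ach}}
Fix $\varepsilon>0$.
For each $a$, choose a polynomial $g_a$ of degree at most $d$ whose weight $w(a)$ satisfies $|w(a)-\alpha(a)|\le\Delta_d+\varepsilon$.
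If $\alpha(a)\in\{0,1\}$, take the constant $g_a=\alpha(a)$.
We may assume that all $g_a$ have the same number $\ell$ of variables.
Let $p'$ have amplitude distribution $p^*(a)$ and sign probabilities $w(a)$, and let $Q'$ be its output law.

The distributions $p^*\pm t(p'-p^*)$ are feasible for small $t>0$.
Since the left side of~\eqref{eq:saddle} is linear in $p$, it equals $C$ at $p'$.
The mutual information under $p'$ is therefore
\begin{equation}
C-D(Q'\|Q)\ge C-D(p'\|p^*)\ge C-c_1(\Delta_d+\varepsilon)^2, \label{eq:quad}
\end{equation}
where $c_1=4/\eta$ and $\eta$ is the smallest nonzero value of $p^*(s|a)$.
Here, we used data processing and the bound $2(w-\alpha)^2/(\alpha(1-\alpha))$ on the binary divergence.

Apply a uniformly random affine map $\mathbb{F}_2^{mn+n_1}\to\mathbb{F}_2^{\ell n}$ to the amplitude labels and the data bits.
Split the result into $\ell$-bit words $\boldsymbol v_1,\dots,\boldsymbol v_n$, and set $s_i=g_{a_i}(\boldsymbol v_i)$.
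Every code in this ensemble has degree at most $d$.
Any two distinct messages have independent uniform images, so their signs are independent and follow $\prod_ip'(s_i|a_i)$.
This is all that the proof of Theorem~\ref{thm:general} requires.

If $c_1\Delta_d^2<C-H^*$, then~\eqref{eq:quad} exceeds $H^*$ for small $\varepsilon$, and we conclude that $C-C_d\le c_1\Delta_d^2$.
Otherwise, $C-C_d\le C\le Cc_1\Delta_d^2/(C-H^*)$.
The theorem follows with $c'=Cc_1/(C-H^*)$.

\subsection{Proof of Theorem~\ref{thm:dichotomy}}
By Theorems~\ref{thm:converse} and~\ref{thm:ach}, $C_d=C$ if and only if $\Delta_d=0$.
The sets in~\eqref{eq:W12} are closed, which gives Part~1.

Every function of $d$ bits has degree at most $d$, so $\calW_d$ contains all multiples of $2^{-d}$ in $[0,1]$.
If all $\alpha(a)$ are dyadic, then $\Delta_d=0$ for large $d$.
If one of them is not, then Lovett's theorem gives $\Delta_d>0$ for every $d$.
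This proves Part~2.

For Part~3, call $1-2w$ the bias of a polynomial of weight $w$.
By~\eqref{eq:W12}, quadratic polynomials realize the biases $0$ and $\pm2^{-j}$ for all $j\ge0$.
Use $d-2$ fresh variables to select one of $r=2^{d-2}$ quadratic polynomials.
The result has degree at most $d$, and its bias is the average of the $r$ biases.

Let $0<\alpha(a)<1$, and write $r|1-2\alpha(a)|=r_0+\xi$, with $r_0$ an integer and $0\le\xi<1$.
Give $r_0$ of the quadratic polynomials bias one.
The number of remaining polynomials is $r-r_0\ge2\eta r$.
Give the $j$th of them bias $2^{-j}$ if the $j$th binary digit of $\xi$ is one, and bias zero otherwise.
The average is within $2^{-2\eta r}$ of $|1-2\alpha(a)|$, and adding the constant one to the polynomial changes the sign of its bias if needed.
Thus, $\Delta_d\le2^{-\eta2^{d-1}}$, and Theorem~\ref{thm:ach} completes the proof.

\end{document}
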